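# Offline Green Bin Packing Within an Additive ε: Smooth Costs and Soft Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Green bin packing charges each bin an opening cost and a price for the load above a threshold $G$. The known approximation scheme for its offline version has an error proportional to the number of bins. We show that for smooth prices the error need not grow with the number of bins at all.

Suppose that a bin of load $L$ costs $f(L)\ge0$, where $f$ is fixed, efficiently computable, and has a Hölder continuous derivative. Suppose also that overload is priced rather than forbidden, and that some optimal packing has loads bounded by a constant. We give a deterministic algorithm that finds a packing of cost at most $\mathrm{OPT}+\varepsilon$ in time $g(\varepsilon)\,\mathrm{poly}(n)$. Convexity is not required. The result covers the overload prices $\beta((L-G)^+)^p$ for every $p>1$, and the expected linear price when $G$ is random with bounded density.

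In the original model, with a linear price and a hard capacity, we attain cost at most $\mathrm{OPT}$ after enlarging the bins by amounts whose $\ell_p$ norm is at most $\varepsilon$, for any fixed $p>1$. For a quadratic cost and every $\theta>0$, additive error $n^{-\theta}$ is NP-hard, and with $d\ge3$ resources so is error $n^{1-2/d-\theta}$.

## 1 Introduction

Bin packing asks for the fewest unit bins that hold $n$ given items. A central question is how small an *additive* error can be guaranteed in polynomial time. Hoberg and Rothvoss [11] achieve $O(\log\mathrm{OPT})$, and a recent preprint shows that every constant is NP-hard [20].

In server allocation, capacity often carries a price. Bibbens, Sigrist, Sun, Kamali and Hajiesmaili [4] model this by *green bin packing* (GBP), in which a bin of load $L\le1$ costs $1+\beta(L-G)^+$. Besides analyzing online algorithms, they prove that the offline problem is NP-hard and has an asymptotic approximation scheme, just as classic bin packing does. They propose nonlinear prices, such as superlinear energy costs, as a direction for further work.

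We take up that direction in the offline setting and find that the analogy with classic bin packing breaks down. With smooth prices and soft capacities the problem is still strongly NP-hard. Yet the total error over all bins can be made an arbitrarily small fraction of the cost of *one* bin.

### 1.1 Contribution

**Results for smooth costs.** Our main result is Theorem 6.1. For every fixed, efficiently computable cost with a Hölder continuous derivative, it finds a packing that costs at most $\varepsilon$ more than the best packing with loads at most a constant $B$. The packing it returns may exceed $B$.

For superlinear overload prices and for uncertain green supply, optimal loads are bounded automatically, or else one bin is optimal. With soft capacities we therefore obtain $\mathrm{OPT}+\varepsilon$, and $\mathrm{OPT}+o(1)$ in polynomial time (Corollary 6.2). We know of no earlier error bound for these costs that is independent of the number of bins.

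**Results for the linear price.** For all $\beta$ and $G$, Theorem 5.2 attains the optimal GBP cost after bin $j$ is given $\delta_j$ extra green space. Here $\|\delta\|_p\le\varepsilon$, for any fixed $p>1$. At $\beta=0$, this strengthens the dual approximation scheme of Hochbaum and Shmoys [12] from the $\ell_\infty$ norm to every $\ell_p$ norm with $p>1$.

**Lower bounds.** Theorem 7.1 shows that, already for a quadratic cost, the error cannot be polynomially small. It also shows that the main result fails with three resources. Table 1 collects these statements.

| Cost | Capacity | Earlier guarantee | This paper |
|---|---|---|---|
| $1+\beta((L-G)^+)^p$, $p>1$ | soft | $(1+\varepsilon)\mathrm{OPT}$ [1] | $\mathrm{OPT}+\varepsilon$ |
| expected linear price, supply of bounded density | soft | $(1+\varepsilon)\mathrm{OPT}$ [1] | $\mathrm{OPT}+\varepsilon$ |
| $1+\beta(L-G)^+$ | hard | asymptotic scheme [4] | $\mathrm{OPT}$, with $\ell_p$ enlargement $\varepsilon$ |
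| quadratic, $d\ge3$ resources | soft | | $\mathrm{OPT}+n^{1-2/d-\theta}$ is NP-hard |

*Table 1. Summary of results. All concern the offline problem.*

### 1.2 Overview of Techniques

**Summable errors.** We round a configuration relaxation in stages. When about $m$ bins remain, we can afford to distinguish about $m$ item sizes. Up to logarithms, the bins completed at that stage have load errors $1/m$. These errors add up to a constant per stage, but their $(1+\alpha)$-th powers add up to $m^{-\alpha}$, which is summable over the stages.

**Integral classes.** That sum is dominated by the last stages, where $m$ is small. We therefore require an integral number of bins of each coarse type. There are far too many types to leave one bin of each unrounded. However, a type with one fractional variable must have two, so these constraints never use more than half of the degrees of freedom.

**Sorted marginal prices.** A load error $e$ changes the cost of a bin by about $f'(L)e$, and these first-order terms are not absolutely summable. An exchange argument shows that, in an optimal solution of the relaxation, the marginal price of a bin is almost a decreasing function of the size of any item in it. Integrating this function gives a potential in which the first-order terms nearly cancel.

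## 2 Related Work

Fernandez de la Vega and Lueker [9] gave the first asymptotic scheme for bin packing. Karmarkar and Karp [17] obtained error $O(\log^2\mathrm{OPT})$, later improved in [11]. The configuration LP has an unbounded additive gap [20], which is $\Omega(\log^*\mathrm{OPT})$ even with three items per bin [8]. For linear overload prices, asymptotic fully polynomial schemes are known from extensible bin packing [7, 19]. For sums of convex functions of machine loads, Alon et al. [1] and Jansen, Klein and Verschae [14] give efficient multiplicative schemes.

The closest work is that of Buchem, Rohwedder, Vredeveld and Wiese [6]. They meet target loads to within $\varepsilon$ times the largest job size *on each machine*. Jansen, Ohnesorge and Schumacher [15] give schemes of this kind with running time $g(\varepsilon)\,\mathrm{poly}(n)$. These results allow arbitrarily large loads, which ours do not. Our errors, on the other hand, are summed over all bins.

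We borrow several ideas. Assigning integral numbers of slots per size class while keeping items fractional comes from [6], which also sorts a fractional solution by exchanges. Relaxations with a constant number of integer variables follow Jansen [13], and the flow formulation follows Valério de Carvalho [21]. Repeated geometric grouping is due to [17]. Merging blocks of consecutive items to preserve degrees of freedom is in the style of Beck and Fiala [2] and Bohus [5].

## 3 Model and Preliminaries

### 3.1 Problem Definition

The input consists of $n$ items with rational sizes $a_i\in(0,1]$. A packing with loads $L_1,\dots,L_N$ costs $\sum_j f(L_j)$, and $\mathrm{OPT}$ is the least cost. The capacity is *hard* if $L_j\le1$ is required, and *soft* if loads are unrestricted. GBP is the hard-capacity problem with $f(L)=1+\beta(L-G)^+$.

We call $f:[0,\infty)\to\mathbb R$ **smooth** if there is $\alpha\in(0,1]$ such that, on each bounded interval:

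- $|f'(L)-f'(L')|\le H|L-L'|^\alpha$ for some constant $H$;
- $f$ and $f'$ can be evaluated within $\eta$ in time polynomial in $1/\eta$ and the length of the argument.

Decreasing $\alpha$ preserves smoothness, so we assume $\alpha\le1/2$. We write $\mathrm{poly}(n)$ for a polynomial in the input length whose degree is independent of $\varepsilon$. Throughout, $g(\varepsilon)=2^{2^{\mathrm{poly}(1/\varepsilon)}}$.

### 3.2 Motivating cost functions

Both examples have fixed rational parameters.

**Superlinear overload.** For $\beta>0$, $G\in[0,1]$ and $p>1$, the cost
$$f(L)=1+\beta\big((L-G)^+\big)^p \tag{1}$$
is smooth.

**Uncertain green supply.** Suppose the green capacity $\Gamma\in[0,1]$ of a bin is revealed only after packing. Assume that it has a bounded density and an efficiently computable distribution function. The expected GBP cost is
$$f(L)=1+\beta\,\mathbb E\big[(L-\Gamma)^+\big]. \tag{2}$$
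Its derivative $\beta\Pr[\Gamma\le L]$ is Lipschitz, so this cost is smooth too.

## 4 Design challenges and our relaxation

Rounding the items to a constant number of sizes makes an error in every bin, and the total grows with the instance. Our relaxation therefore computes costs from almost exact sizes. It uses coarse sizes only to decide which quantities must be integral.

Fix a load bound $U\ge1$ and an integer $q\ge2$, and put
$$h=2^{-q},\qquad \kappa=h^{\alpha-1},\qquad \gamma=h/n^2 .$$
Constants in $O(\cdot)$ may depend on $f$, $\alpha$ and $U$, but never on $h$, $n$ or the number of bins.

**Preprocessing.** Set aside the items of size at most $n\gamma$. Replace every other size $a_i$ by the largest $z\gamma\le a_i$ with $z$ an integer congruent to $i$ modulo $n$. The new sizes are distinct positive multiples of $\gamma$. We rename them $a_1<a_2<\cdots$.

At the end we restore the true sizes and put the set-aside items in any one bin. Passing between the two instances changes a load vector by at most $n^2\gamma=h$ in $\ell_1$.

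**Windows.** For $k\ge q$, divide each interval $(2^{-r-1},2^{-r}]$ with $0\le r<k$ into $2^k$ equal half-open intervals. These $k2^k$ intervals are the *level-$k$ windows*. They partition $(2^{-k},1]$, and on this range the level-$(k+1)$ windows refine them. Any two numbers $a,a'$ in one level-$k$ window satisfy
$$|a-a'|\le2^{-k}\min\{a,a'\}. \tag{3}$$
An item is *small* if its size is at most $h$, and *large* otherwise.

**Patterns and covers.** A *pattern* $S$ is a multiset of items of total size $\ell(S)\le U$, together with a *label* $\lambda\in h\mathbb Z\cap[0,U]$. Its elements are called *slots*. Its *class* consists of its label and its number of slots in each level-$q$ window. There are $2^{\mathrm{poly}(1/h)}$ classes.

For $1\le M\le n$, an *$M$-cover* assigns weights $x_S\ge0$ to patterns so that:

- the total weight is $M$;
- each item is covered with weight exactly $1$, counting multiplicity;
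- the total weight of each class is an integer.

**Lemma 4.1.** *Suppose that the load and label of a pattern determine, in polynomial time, whether it is allowed and its rational cost $c(S)$. Then a minimum-cost $M$-cover by allowed patterns, if one exists, can be found in time $g(h)\,\mathrm{poly}(n)$.*

*Proof.* Form an acyclic graph whose nodes are pairs consisting of a vector of window counts and a load in $\gamma\mathbb Z\cap[0,U]$. For each item, include the arcs that add it. For each allowed label, include an arc from the node to a sink, with the corresponding cost. Paths from the zero node to the sink describe the allowed patterns.

Require a flow of value $M$ that sends one unit in total along the arcs of each item. Add one integer variable per class, equal to the flow on that class's sink arcs. A mixed integer program with $r$ integer variables can be solved in time $2^{\mathrm{poly}(r)}$ times a polynomial in its length [18, 16]. A path decomposition of the optimal flow is the required cover. ∎

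## 5 Rounding a Cover

### 5.1 Summary of results

Let $x$ be an $M$-cover. Suppose each pattern in its support has a rational cost $c(S)$ and a rational *slope* $\varphi(S)$. We call the cover *regular* if, for some constant $C$, all patterns $S,S'$ in the support satisfy the following.

- **(A1)** If $S$ and $S'$ have the same class, then $|\ell(S)-\ell(S')|\le Ch$.
- **(A2)** We have $0\le\varphi(S)\le C\kappa$. If $S$ contains a small item $i$, then $\varphi(S)\le Ca_i^\alpha$.
- **(A3)** Let $i\in S$, $i'\in S'$ and $d=a_{i'}-a_i>0$. If both items are small, or both lie in one level-$q$ window, then $\varphi(S')\le\varphi(S)+Cd^\alpha$. If they are large and lie in different level-$q$ windows, then $\varphi(S')\le\varphi(S)+C\kappa(d+h)$.

**Lemma 5.1 (Rounding).** *Given a regular $M$-cover, one can find in polynomial time patterns $S_1,\dots,S_M$ from its support, and a packing of all items with loads $\ell(S_j)+e_j$, such that*
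$$\max_j|e_j|=O(h),\qquad \sum_j|e_j|^{1+\alpha}=O(qh^\alpha), \tag{4}$$
$$\sum_j\big(c(S_j)+\varphi(S_j)e_j\big)\le\sum_Sx_Sc(S)+O(q^2h^\alpha). \tag{5}$$
*If $\varphi\equiv0$, then (5) holds without its error term.*

The case $\varphi\equiv0$ already applies to GBP.

**Theorem 5.2.** *Fix $p>1$. Given a GBP instance with rational $\beta\ge0$ and $G\in[0,1]$, and given $\varepsilon>0$, one can find in time $g(\varepsilon)\,\mathrm{poly}(n)$ a packing with loads $L_1,\dots,L_N$ and numbers $\delta_j\ge0$ such that*
$$\|\delta\|_p\le\varepsilon,\qquad L_j\le1+\delta_j,\qquad N+\beta\sum_j(L_j-G-\delta_j)^+\le\mathrm{OPT}.$$

### 5.2 Proofs

#### 5.2.1 Proof of Lemma 5.1

Splitting patterns into copies, we may assume that all weights lie in $(0,1]$.

**State and invariants.** Initially all patterns of the support are *open*. A pattern is later either discarded or *closed*, which turns it into a bin of actual items. We also maintain:

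- *Blocks*, which are disjoint sets of consecutive item indices. Each item starts in its own block and stays in a block after it is packed. We write $\mathrm{vol}(b)$ for the total size of the unpacked items of block $b$.
- A *pool*, initially empty, which holds the unpacked items of blocks that have been dissolved.
- A *demand* $v(S)$ of each open pattern for pool volume, and a surplus $\Delta$. All are initially $0$.

The algorithm runs in rounds, each with a level $k$. It preserves three invariants.

- **(I1)** The open weight of each class is an integer. The total open weight plus the number of closed bins is $M$.
- **(I2)** In each block, the number of unpacked items equals the weighted number of slots of open patterns.
- **(I3)** The pool has volume $\sum_{S\text{ open}}x_Sv(S)+\Delta$, where $0\le\Delta\le2^{-k}$.

**The potential.** For each item $i$, let $\varphi_i$ be the slope of some pattern of the original support that contains $i$. Define
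$$\Phi_1=0,\qquad \Phi_{i+1}=\Phi_i+\varphi_i(a_{i+1}-a_i).$$
For a block $b$, let
$$E_b=\sum_{i\in b\text{ unpacked}}\Phi_i-\sum_{S\text{ open}}x_S\sum_{\text{slots }i\text{ of }S\text{ in }b}\Phi_i .$$
The potential is
$$\Psi=\sum_{j\text{ closed}}\big(c(S_j)+\varphi(S_j)e_j\big)+\sum_{S\text{ open}}x_Sc(S)+\sum_bE_b .$$
It starts at $\sum_Sx_Sc(S)$ and ends at the left side of (5).

**A round at level $k$** has four steps.

1. *Dissolve.* Remove every block whose sizes are at most $2^{-k}$, and move its unpacked items to the pool. For each slot that an open pattern $S$ has in this block, add the mean size of the moved items to $v(S)$. By (I2), this preserves (I3).
2. *Merge.* While two adjacent blocks lie in one level-$k$ window and have combined volume at most $32U$, merge them.
3. *Sparsify.* Consider the weight vectors in $[0,1]$ on the open patterns that preserve each class weight, each block's weighted slot count, and $\sum_Sx_Sv(S)$. Move to a vertex of this polytope that minimizes $\Psi$, which is affine in the weights.
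4. *Close.* Discard the patterns of weight $0$, and close each pattern $S$ of weight $1$. Each of its slots in a block receives any unpacked item of that block, as (I2) permits. If $v(S)>0$, the bin also receives pool items, one at a time, for as long as their total stays at most $v(S)+\Delta$. The shortfall from $v(S)+\Delta$ becomes the new $\Delta$.

In Step 4 the pool has volume at least $v(S)+\Delta$, and its items have size at most $2^{-k}$. Hence (I3) is preserved, and the pool volume received differs from $v(S)$ by at most $2^{-k}$.

Let $K>q$ be the least integer such that $2^{-K}<\gamma$ and initially at most $2^K$ patterns are open. Run one round at each level $K,K-1,\dots,q$. Then repeat rounds at level $q$ until at most two patterns are open. Every block always has volume at most $32U$, and every block present during a level-$k$ round satisfies (3).

**Few patterns stay open.** Suppose a round starts with $m$ open patterns and ends with $m'$. By (I2) and (3), the blocks have total volume at most $2Um$.

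After Step 2, any two adjacent blocks in one window have combined volume above $32U$. A window of volume $V$ therefore has at most $1+2V/(32U)$ blocks. So there are at most $k2^k+m/8$ blocks.

At a vertex, the $m'$ fractional columns are linearly independent. By (I1), a class with one fractional pattern has at least two. Thus at most $m'/2$ class equations involve these columns. Adding the block equations and the pool equation gives $m'\le m'/2+k2^k+m/8+1$, that is,
$$m'\le2k2^k+m/4+2 .$$
By induction, at most $12k2^k$ patterns are open after level $k$. Indeed, $2k2^k+6(k+1)2^k+2\le12k2^k$ for $k\ge2$.

At level $q$, the sum of the block equations in a window is a linear combination of the class equations. One equation per window is redundant, and so $m'\le m/4+2$. There are therefore $O(q)$ rounds at level $q$.

In summary, each level-$k$ round has $O(k2^k)$ open patterns and, after Step 2, $O(k2^k)$ blocks. In total, $O(k2^k)$ bins are closed at level $k$.

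**The last bin.** If no pattern remains open, only pool volume $\Delta\le h$ is unpacked. Add it to any closed bin.

Otherwise, by (I1), two patterns $S,S'$ of one class remain, with $x_S+x_{S'}=1$. Close the one with smaller $c$, and give it all the remaining items. By (I2), (I3) and (3), their volume is within $(U+1)h$ of $x_S\ell(S)+x_{S'}\ell(S')$. By (A1), the error of this bin is $O(h)$.

**Proof of (4).** Consider a bin closed at level $k$. Each of its slots received an item, or contributed a mean to $v(S)$, that differs from the slot's size by at most a $2^{-k}$ fraction of it. The pool adds an error of at most $2^{-k}$. Thus $|e_j|\le(U+1)2^{-k}$, apart from the one bin affected by the last step. Hence
$$\sum_j|e_j|^{1+\alpha}=O\Big(\sum_{k\ge q}k2^{-\alpha k}\Big)=O(qh^\alpha).$$

**Slopes vary little within blocks.** Let $\varphi^+(b)$ and $\varphi^-(b)$ be the largest and smallest slopes of patterns in the original support that contain an item of $b$. Put $\mathrm{osc}(b)=\varphi^+(b)-\varphi^-(b)$. We claim that after Step 2 of a level-$k$ round,
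$$\sum_b\mathrm{osc}(b)=O\big((k2^k)^{1-\alpha}+q\kappa\big). \tag{6}$$

List the blocks as $b_1,\dots,b_\nu$ in increasing order. Let $d_t$ be the difference between the largest size in $b_{t+1}$ and the smallest size in $b_t$. Then $\sum_td_t\le2$. By (A2),
$$\sum_t\mathrm{osc}(b_t)\le C\kappa+\sum_{t<\nu}\big(\varphi^+(b_{t+1})-\varphi^-(b_t)\big).$$
The terms of the last sum are of three kinds.

- If both blocks consist of small items, or both lie in one level-$q$ window, (A3) bounds the term by $Cd_t^\alpha$. By concavity, these terms total $O(\nu^{1-\alpha})$.
- At most $q2^q$ terms involve large items in different level-$q$ windows. By (A3), they total at most $C\kappa(2+q)$.
- At most one term passes from small to large items. By (A2), it is at most $C\kappa$.

This proves (6).

**Proof of (5).** The definition of $\Phi$, together with (I2) and (3), gives
$$|E_b|\le\varphi^+(b)\,2^{-k}\,\mathrm{vol}(b). \tag{7}$$
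A block dissolved at level $k$ has $\varphi^+(b)\le C2^{-\alpha k}$ by (A2). The total volume is $O(k2^k)$, so Step 1 raises $\Psi$ by $O(k2^{-\alpha k})$. Step 2 leaves $\Psi$ unchanged, and Step 3 does not raise it.

In Step 4, suppose slot $i$ of $S$ receives item $i'$ of block $b$. This changes $\Psi$ by
$$\varphi(S)(a_{i'}-a_i)-(\Phi_{i'}-\Phi_i)\le\mathrm{osc}(b)\,|a_{i'}-a_i|\le\mathrm{osc}(b)\,2^{-k}a_{i'} .$$
The first inequality holds because $\varphi(S)$ and every $\varphi_l$ with $l\in b$ lie in $[\varphi^-(b),\varphi^+(b)]$. Each block supplies volume at most $32U$ in the round. By (6), these changes total $O(k2^{-\alpha k}+2^{-k}q\kappa)$.

The rest of a bin's error comes from its slots in dissolved blocks and is $O(2^{-k})$. A pattern with such a slot has slope $O(2^{-\alpha k})$ by (A2). These errors add another $O(k2^{-\alpha k})$ to $\Psi$.

Sum over the levels $k>q$ and the $O(q)$ rounds at level $q$, using $h\kappa=h^\alpha$. The total increase is $O(q^2h^\alpha)$. By (7) and (A2), the last bin adds only $O(\kappa h)$.

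If $\varphi\equiv0$, then $\Phi\equiv0$ and no step raises $\Psi$. ∎

#### 5.2.2 Proof of Theorem 5.2

Take $U=1$ and $\alpha=\min\{p-1,1/2\}$. Allow a pattern when its label is $h\lfloor\ell(S)/h\rfloor$, and let $c(S)=1+\beta(\ell(S)-G)^+$. Use Lemma 4.1 to find the cheapest cover over all $M\le n$. Preprocessing only lowers loads, so this cover costs at most $\mathrm{OPT}$.

The cover is regular with $\varphi\equiv0$. Lemma 5.1 therefore gives $\sum_jc(S_j)\le\mathrm{OPT}$. Restore the true sizes and put $\delta_j=(L_j-\ell(S_j))^+$. The capacity and cost bounds follow, and
$$\|\delta\|_p\le\|e\|_{1+\alpha}+h=O\big((qh^\alpha)^{1/(1+\alpha)}\big).$$
This is at most $\varepsilon$ for a suitable $h=\varepsilon^{O(1)}$. ∎

## 6 Green Bin Packing with Smooth Costs

### 6.1 Summary of results

Let $\mathrm{OPT}_{M,B}$ be the least value of $\sum_{j=1}^Mf(L_j)$ over assignments to $M$ bins with all loads at most $B$. Here empty bins are allowed and cost $f(0)$.

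**Theorem 6.1.** *Fix a smooth function $f$ and a constant $B\ge1$. There is a deterministic algorithm that takes $n$ items, a number $M\le n$ for which $\mathrm{OPT}_{M,B}$ is defined, and $\varepsilon>0$. In time $g(\varepsilon)\,\mathrm{poly}(n)$, it assigns the items to $M$ bins of soft capacity so that*
$$\sum_{j=1}^Mf(L_j)\le\mathrm{OPT}_{M,B}+\varepsilon .$$

**Corollary 6.2.** *In each of the following settings, a packing of cost at most $\mathrm{OPT}+\varepsilon$ can be found in time $g(\varepsilon)\,\mathrm{poly}(n)$.*

1. *The capacity is soft, $f\ge0$ is smooth, and some optimal packing has all loads at most a fixed $B$.*
2. *The capacity is soft and the cost is (1) or (2).*
3. *The capacity is hard, the cost is (1), all items have size at most $G$, and $f(1)-f(1-G/2)\ge1$.*

*In each setting, cost $\mathrm{OPT}+O((\log\log n)^{-\theta})$ is achievable in polynomial time, for some $\theta>0$.*

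The theorem also applies to load balancing.

**Corollary 6.3.** *Fix a smooth convex $f$, such as $f(L)=L^2$, and a constant $A$. Consider $n$ jobs of size at most $1$ and total size at most $AM$, on $M\le n$ identical machines. Then $\sum_jf(L_j)$ can be minimized within additive $\varepsilon$ in time $g(\varepsilon)\,\mathrm{poly}(n)$.*

### 6.2 Proofs

Put $U=B+3$. Let $H$ bound both $|f'|$ and its Hölder constant on $[0,U+1]$. We take $h$ below a sufficiently small constant. In particular, $H\le\kappa/4$, since $\kappa\ge h^{-1/2}$.

In Section 5.2.2 the label was determined by the load. That rule would block the exchanges we need, so we replace it by a penalty. Allow every pattern with a label $\lambda\le B$, and set
$$f_\lambda(L)=f(L)+\frac\kappa2\,\mathrm{dist}\big(L,[\lambda,\lambda+h]\big)^2,\qquad c(S)=f_\lambda(\ell(S)),\qquad s(S)=f_\lambda'(\ell(S)).$$
The derivative $f_\lambda'$ has modulus of continuity $\omega(d)=Hd^\alpha+\kappa d$. Note that $\omega(d)=O(d^\alpha)$ for $d=O(h)$, and $\omega(d)=O(\kappa d)$ for $d\ge h$.

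Let $x$ be a minimum-cost $M$-cover. Every load in $[0,B]$ has a label with no penalty, so
$$\sum_Sx_Sc(S)\le\mathrm{OPT}_{M,B}+Hh. \tag{8}$$
On the support of $x$, define
$$\bar s(S)=\min\{s(S),\kappa\},\qquad s_0=\min_S\bar s(S),\qquad \varphi(S)=\bar s(S)-s_0 .$$
We first argue with exact values of $c$ and $s$, and address numerical precision afterwards.

#### 6.2.1 Optimal covers are regular

**Lemma 6.4.** *The cover $x$ is regular with slopes $\varphi$.*

*Proof.* Suppose an exchange of items transfers load $d\in(0,1]$ from a pattern $S'$ to a pattern $S$, keeping their labels. Per unit of weight, the cost changes by at most
$$d\,\big(s(S)-s(S')+2\omega(d)\big). \tag{9}$$
If $S\ne S'$ lie in the support, both classes are preserved, and $\ell(S)+d\le U$, we can perform the exchange on weight $\min\{x_S,x_{S'}\}$. Optimality then gives
$$s(S')\le s(S)+2\omega(d). \tag{10}$$
For $S=S'$ this inequality is trivial.

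*Condition (A1).* Let $S,S'$ have the same class, with $\ell(S')-\ell(S)=rh$ and $r>U+1$. By (3), the total sizes of their large items differ by at most $Uh$. So $S'$ contains a small item. Moving it to $S$ preserves both classes and respects the bound $U$. Thus $s(S')-s(S)\le2\omega(h)=O(h^\alpha)$.

The two patterns have the same label, so the penalty also gives
$$s(S')-s(S)\ge\kappa(rh-h)-H(rh)^\alpha=(r-1-Hr^\alpha)h^\alpha .$$
Since $\alpha\le1/2$, it follows that $r=O(1)$. This proves (A1). As a consequence, $s$ varies by $O(h^\alpha)$ within each class.

*Room for exchanges.* The remaining conditions require upper bounds on $\bar s(S')-\bar s(S)$. If $s(S)\ge\kappa$, this difference is at most $0$. So assume $s(S)<\kappa$. The difference is then at most $s(S')-s(S)$. Moreover,
$$\ell(S)\le\lambda+h+1+H/\kappa\le B+3/2 .$$
By (A1), every support pattern in the class of $S$ has load at most $B+2$. Each can therefore receive any load $d\le1$.

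*Condition (A2).* We have $-H-\kappa B\le\bar s\le\kappa$, so $0\le\varphi=O(\kappa)$. If $S'$ contains a small item $i$, move it to a pattern $S$ with $\bar s(S)=s_0$. Then (10) gives $\varphi(S')\le2\omega(a_i)=O(a_i^\alpha)$.

*Condition (A3).* If $i$ and $i'$ are both small, or lie in one level-$q$ window, swapping them preserves both classes. Here $d\le h$, so (10) gives the claim.

Now let $i$ and $i'$ be large, in different level-$q$ windows $W$ and $W'$. If $S$ and $S'$ have the same class, their slopes differ by $O(h^\alpha)=O(\kappa h)$, as required.

Otherwise, both classes have weight at least $1$, because their weights are positive integers. Take one unit of weight from each. Match these two units in pairs $(T,T')$ of patterns, splitting weights as needed. In each pair, swap a slot of $T$ in $W$ with a slot of $T'$ in $W'$. Each unit moves as a whole to a single new class, so the result is again an $M$-cover.

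Every pair transfers a load in $(0,d+2h]$. By optimality and (9), some pair satisfies $s(T')\le s(T)+2\omega(d+2h)$. Hence
$$s(S')\le s(S)+O(h^\alpha)+2\omega(d+2h)=s(S)+O(\kappa(d+h)).\qquad∎$$

#### 6.2.2 Proof of Theorem 6.1

Compute $x$ by Lemma 4.1. Apply Lemma 5.1 with slopes $\varphi$ and costs $c(S)-s_0\ell(S)$. Both $\sum_Sx_S\ell(S)$ and $\sum_j(\ell(S_j)+e_j)$ equal the total item size. Adding $s_0$ times this quantity to both sides of (5) gives
$$\sum_j\big(c(S_j)+\bar s(S_j)e_j\big)\le\sum_Sx_Sc(S)+O(q^2h^\alpha). \tag{11}$$

We claim that each bin satisfies
$$f(\ell(S_j)+e_j)\le c(S_j)+\bar s(S_j)e_j+O(|e_j|^{1+\alpha}). \tag{12}$$
If $s(S_j)<\kappa$, this follows from $f\le f_\lambda$ and the first-order expansion of $f_\lambda$. The remainder is at most $|e_j|\,\omega(|e_j|)$, and $|e_j|=O(h)$.

If $s(S_j)\ge\kappa$, then $\ell(S_j)$ is at distance at least $1-H/\kappa\ge3/4$ from its label's interval. Its penalty is at least $\kappa/4$. Since $|e_j|\le1/5$ for small $h$,
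$$f(\ell(S_j)+e_j)\le c(S_j)-\kappa/4+H|e_j|\le c(S_j)+\kappa e_j .$$
This proves (12).

Sum (12) over the bins and use (4), (8) and (11). Restoring the true sizes costs at most $Hh$. The final cost is at most
$$\mathrm{OPT}_{M,B}+O(q^2h^\alpha),$$
and a suitable $h=\varepsilon^{O(1)}$ makes the error at most $\varepsilon$.

*Precision.* The algorithm uses rational approximations to $c$ and $s$ with error at most $\gamma^2$. Every exchange above transfers a load of at least $\gamma$. So each slope inequality changes by $O(\gamma)$, which is absorbed by its error term of order at least $\gamma^\alpha$. The load and penalty estimates have constant slack. The total cost changes by $O(n\gamma^2)=O(h)$. ∎

#### 6.2.3 Proofs of Corollaries 6.2 and 6.3

*Setting 1.* Run Theorem 6.1 for every $M\le n$ that admits a cover, drop the empty bins, and keep the best packing. Comparing costs within $\varepsilon$ suffices, after rescaling $\varepsilon$.

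*Setting 2.* For cost (1), choose $B\ge1$ with $f(B)-f(B-1/2)\ge f(1)$. This is possible because $p>1$. A bin of load above $B$ contains a subset of total size in $[1/2,1]$. By convexity, moving that subset to a new bin does not raise the cost. So Setting 1 applies.

For cost (2), let $\bar G=\mathbb E[\Gamma]$. Merging two bins changes the cost by at most $\beta\bar G-1$, so one bin is optimal if $\beta\bar G\le1$. Otherwise, split any bin of load above $3$ into two bins of load at least $1$. This changes the cost by $1-\beta\bar G<0$, so Setting 1 applies with $B=3$.

*Setting 3.* Solve the soft problem, whose optimum is at most the hard one. A bin of load above $1$ contains a subset of total size in $[G/2,G]$. Moving it to a new bin costs $1$ and saves at least $f(1)-f(1-G/2)\ge1$. Repeating this yields a feasible packing of no greater cost.

For the last claim of Corollary 6.2, take $\varepsilon=(\log\log n)^{-\theta}$ with $\theta$ small enough that $g(\varepsilon)=O(n)$.

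For Corollary 6.3, suppose two loads differ by more than $1$. Moving a job from the heavier machine to the lighter one does not raise a convex cost, and it lowers $\sum_jL_j^2$. So some optimal schedule has all loads at most $A+1$, and Theorem 6.1 applies. ∎

## 7 Lower Bounds

### 7.1 Summary of results

With $d$ resources, item sizes and loads are vectors. Consider items in $(0,1]^d$, soft capacity, and the cost $f(L)=1+\|L\|_2^2/d$. For $d=1$, this is (1) with $G=0$, $\beta=1$ and $p=2$.

**Theorem 7.1.** *Fix $\theta>0$. For this cost, it is NP-hard to find a packing of cost at most*

1. *$\mathrm{OPT}+n^{-\theta}$ when $d=1$;*
2. *$\mathrm{OPT}+n^{1-2/d-\theta}$ when $d\ge3$ is fixed.*

### 7.2 Proofs

Since $f(L)=\frac2d\langle L,\mathbf 1\rangle+\frac1d\|L-\mathbf 1\|_2^2$, the cost of a packing is a constant plus its *excess* $\frac1d\sum_j\|L_j-\mathbf 1\|_2^2$.

**Part 1.** Take a 3-Partition instance with a polynomially bounded target $T\ge2$ [10]. Divide its numbers by $T$, and add $\lceil T^{3/\theta}\rceil$ items of size $1$. A yes-instance has a packing of excess $0$. In a no-instance, every packing has a load other than $1$, so its excess is at least $T^{-2}>n^{-\theta}$.

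**Part 2.** Take an instance of Numerical 3-Dimensional Matching, with integers $b_i,b_i',b_i''\in[1,T]$ for $i\le N$ and a polynomially bounded target $T$ [10]. We build many copies of it that cannot be mixed without cost.

The $d$-th power of Behrend's set [3] is a set $Z\subseteq\{1,\dots,R\}^d$ of size $R^{d-o(1)}$ in which $z+z'=2z''$ forces $z=z'=z''$. It can be constructed in time polynomial in $R$. Let $u_1,\dots,u_d$ be the unit vectors, let $\mu=1/(1000R)$, and put
$$r=\tfrac16\mathbf 1+\tfrac12u_1,\qquad r'=\tfrac16\mathbf 1+\tfrac12u_2,\qquad r''=\mathbf 1-r-r'.$$
For each $z\in Z$ and $i\le N$, create items of three kinds:
$$r+\mu\Big(z+\frac{b_i}{4T}u_1\Big),\qquad r'+\mu\Big(z+\frac{b_i'}{4T}u_1\Big),\qquad r''+\mu\Big(-2z+\frac{b_i''-T}{4T}u_1\Big).$$
Each perturbation is at most $0.003$ in every coordinate. Consider a bin with $t$ items.

- Suppose it has exactly one item of each kind. Its load is $\mathbf 1$ exactly when the three items have the same $z$ and their numbers sum to $T$. Otherwise, some coordinate differs from $1$ by at least $\mu/(4T)$.
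- Suppose it has any other composition, with $t\le12$. One of the first three unperturbed coordinates differs from $1$ by at least $1/6$. The true deviation is at least $0.13$.
- If $t>12$, every coordinate exceeds $1$ by at least $0.16t-1\ge0.08t$.

Thus every bin with load other than $\mathbf 1$ has excess $\Omega(t\mu^2/T^2)$.

A yes-instance has a packing of excess $0$. In a no-instance, each $z\in Z$ has an item in a bin with load other than $\mathbf 1$. The excess is then at least $R^{d-2-o(1)}/T^2$. There are $n\le3NR^d$ items. Taking $R$ to be a sufficiently large constant power of $NT$ makes the excess greater than $n^{1-2/d-\theta}$. ∎

## 8 Concluding Remarks and Future Directions

With one resource, soft capacity and bounded optimal loads, a smooth cost can be optimized within an additive error that tends to zero. Under a hard capacity this fails in general. The reduction of Bibbens et al. [4] already has an additive gap close to $1$, so the enlargement in Theorem 5.2 cannot be removed unless $\mathrm P=\mathrm{NP}$.

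We do not settle the boundary case of a linear price with a known threshold and soft capacity. There $\alpha=0$, and our error series diverges. Whether $\mathrm{OPT}+\varepsilon$ is achievable in that case is a natural next question. Other questions are whether $g$ can be made singly exponential, whether Corollary 6.3 holds without a bound on the average load, and what happens for the quadratic cost with two resources. Our methods are offline and do not narrow the gaps between the competitive ratios in [4].
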